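# Selecting one category to test for sufficient follow-up: exact asymptotic size and a sharp limit on the number of categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Cure rates can be compared across the values of a categorical covariate only if follow-up is long enough in every category. Yuen, Musta and Van Keilegom (2025) test this by selecting one category through a bootstrap quantile and testing it alone. Their guarantee is pointwise, and we determine how far it can be made uniform. We assume smooth, strictly decreasing densities, censoring with an atom at the end of follow-up, $d$ subsamples of comparable size $m$, and the tail tolerance used in their simulations.

For fixed or polynomially growing $d\ge2$, the recommended procedure has asymptotic size one. A narrower pilot bandwidth lowers the size to an explicit constant, $0.62$ at nominal level $0.05$. Selecting by the bootstrap median as well gives the nominal size, together with at least the power of the weakest individual test. For test bandwidth $b=m^{-\kappa}$ with $1/5<\kappa<1/3$, we prove that a valid test with this power exists if and only if $mb^5(\log d)^4\to0$. The lower bound covers all tests. For $\kappa\le1/4$, the retuned procedure attains it without sample splitting.

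## 1 Introduction

A mixture cure model divides a population into subjects who will eventually experience an event and subjects who never will. The plateau of the Kaplan–Meier curve estimates the second fraction only if the study has lasted long enough. Tests of this requirement go back to Maller and Zhou (1994). Yuen and Musta (2024) call follow-up sufficient when less than a fraction $\epsilon$ of the uncured fail after the study ends. They test this with a smoothed Grenander estimator of the density at the last follow-up time.

Yuen, Musta and Van Keilegom (2025), hereafter YMV, ask whether follow-up is sufficient in all categories of a covariate. Their first method is an intersection–union test (Berger, 1982), whose power is the product of the individual powers. Their second method selects the category that looks worst and tests only that one. Its purpose is to obtain the power of a single test, however many categories there are.

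YMV control the level of the second method at each fixed null distribution, for a fixed number of categories, assuming that the bootstrap is consistent. However, one null case in their simulation Setting 3 gives a rejection rate of $0.418$ at nominal level $0.05$. This raises the question of whether a uniformly valid test can deliver the intended gain.

We give three answers, under the assumptions of Sections 2 and 4. The first two require a growth condition on the number of categories $d$, which holds for polynomial growth.

1. We compute the asymptotic size of the second method. It is one for the recommended tuning. It is nominal exactly when the pilot bias is negligible and the selection quantile is the median.
2. We compute the power of the retuned method. For identical categories, the usual penalty of $\sqrt{2\log d}$ standard errors is multiplied by about $1.18\sqrt{b/h}$, where $b$ and $h$ are the test and pilot bandwidths.
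3. We show that a valid test can match the weakest individual power if and only if $mb^5(\log d)^4\to0$, where $m$ is the subsample size.

The gap between pointwise and uniform validity after selection is well known (Leeb and Pötscher, 2005). Intersection–union tests have optimality properties among monotone tests (Laska and Meisner, 1989; Wang and Owen, 2019), although they can be dominated (Liu and Berger, 1995). The gain studied here has a different source: the pilot estimator contains information that the undersmoothed test statistics lack.

The closest results on the estimator are the normal limits of Lopuhaä and Musta (2017), Yuen and Musta (2024) and YMV. Groeneboom and Jongbloed (2024) prove pointwise consistency of the corresponding bootstrap at interior points in regression, using the oversmoothing idea of Härdle and Marron (1991). We know of no earlier uniform analysis of the selection test.

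Sections 2 and 3 describe the model and the procedures. Section 4 states the theorems, and Section 5 evaluates them for the bandwidth used by YMV. Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Model description

We condition on the covariates. Category $x\in\{1,\dots,d\}$, with $d\ge2$, then provides an independent sample of $n_x$ right-censored observations. The event time has improper distribution function
$$F(t|x)=p(x)F_u(t|x),$$
where $p(x)$ is the probability of being uncured. Its density $f(\cdot|x)$ is non-increasing. Censoring is independent of the event time, with distribution function $G(\cdot|x)$ and right endpoint $\tau_G(x)$.

Fix $\epsilon\in(0,1)$ and let $q_{1-\epsilon}(x)$ be the $(1-\epsilon)$-quantile of $F_u(\cdot|x)$. The null hypotheses are
$$H_{0x}:\ q_{1-\epsilon}(x)\ge\tau_G(x),\qquad H_0:\ H_{0x}\text{ holds for some }x.$$

A known horizon $\tau>\max_x\tau_G(x)$ satisfies $1-F_u(\tau|x)\le\eta$. Throughout we take
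$$\eta=\epsilon^2,$$
which matches the values $\epsilon=0.01$ and $\eta=0.0001$ in the simulations of YMV. The tests are based on
$$T(x)=f(\tau_G(x)|x)-\frac{\epsilon F(\tau_G(x)|x)}{\tau-\tau_G(x)}.$$

**Proposition 1.** *$H_{0x}$ implies $T(x)\ge0$. Conversely, any positive non-increasing density on $[0,\tau_G(x)]$ with $T(x)\ge0$ and $F(\tau_G(x)|x)\le1-\epsilon$ has a continuation in the model that satisfies $H_{0x}$.*

**Remark 1.** For $\eta<\epsilon^2$, the same calculation bounds $T(x)$ away from zero under $H_{0x}$. The limiting null rejection probability is then zero whatever the nominal level. This covers the regime $\eta\to0$ of Theorem 2 of YMV, which our results do not contradict. At $\eta=\epsilon^2$, the boundary of the null hypothesis is the boundary $T(x)=0$ at which the tests are calibrated.

## 3 Testing procedures

Let $Y_x$ be the largest observation in category $x$. Let $\hat F(\cdot|x)$ and $\hat G(\cdot|x)$ be the Kaplan–Meier estimators, and let $\hat F^{\,c}(\cdot|x)$ be the least concave majorant of $\hat F(\cdot|x)$ on $[0,Y_x]$. With the triweight kernel $k(v)=\frac{35}{32}(1-v^2)_+^3$, the smoothed Grenander estimator with bandwidth $\beta$ is
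$$\hat f_\beta(t|x)=\int_0^{Y_x}\mathcal K_\beta(t,y)\,d\hat F^{\,c}(y|x),\qquad \mathcal K_\beta(t,y)=\frac{(\phi_t+\psi_tv)k(v)}{\beta},\quad v=\frac{t-y}{\beta}.$$
The coefficients $\phi_t,\psi_t$ are chosen so that the kernel reproduces affine functions on $[0,Y_x]$. At $t=Y_x$ the kernel is $k_B(v)/\beta$, where
$$k_B(v)=\frac{\mu_2-\mu_1v}{\mu_0\mu_2-\mu_1^2}\,k(v),\qquad \mu_j=\int_0^1v^jk(v)\,dv.$$

Two properties of this kernel will matter:
$$\int_0^1v^2k_B(v)\,dv<0,\qquad \theta:=\frac{k_B(0)}{\int_0^1k_B^2}>1.\tag{1}$$
The first follows from $\mu_2^2<\mu_1\mu_3$. For the second, write $k_B=ak$ with $a$ affine. Then $\int_0^1 a^2k^2<k(0)\int_0^1 a\,k_B=k_B(0)$. This is the familiar comparison of variance and influence in local regression (Loader, 1999). Numerically, $\theta\approx1.18$.

The statistic for category $x$ is
$$\hat T(x)=\hat f_{b_x}(Y_x|x)-\frac{\epsilon\hat F(Y_x|x)}{\tau-Y_x}.\tag{2}$$

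Bootstrap event times have the pilot density $\tilde f=\hat f_{h_x}(\cdot|x)$ on $[0,Y_x]$ and are infinite with the remaining probability. Bootstrap censoring times are drawn from $\hat G(\cdot|x)$. We use exact bootstrap quantiles. The procedures may be defined arbitrarily when $\tilde f$ is not a sub-probability density.

Let $\xi_x^*$ be the bootstrap $\alpha$-quantile of $\hat f^*_{b_x}(Y_x^*|x)-\tilde f(Y_x)$. The individual test rejects $H_{0x}$ when $\hat T(x)<\xi^*_x$.

**First method.** Reject $H_0$ when all individual tests reject.

**Second method.** Fix $\gamma\in(0,1)$ and let $Q_x$ be the bootstrap $(1-\gamma)$-quantile of $\hat T^*(x)$. Reject $H_0$ when the individual test at $\hat x=\arg\max_xQ_x$ rejects.

YMV use $b_x=Y_xn_x^{-7/30}$, $h_x=Y_xn_x^{-1/9}$ (both capped at $Y_x/2$) and $\gamma=0.025$.

## 4 Asymptotic properties

Let $m=\min_xn_x\to\infty$, allow $d$ to depend on $m$, and put $L=\log(dm)$. Denote by $\mathcal P(M)$ the set of distributions in the model of Section 2 for which every category satisfies (A1) and (A2).

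**(A1)** $1/M\le\tau_G\le\tau-1/M$. The function $G$ is $M$-Lipschitz on $[0,\tau_G)$ with $G(0)=0$. Both $1-G(\tau_G-)$ and $1-F(\tau_G)$ are at least $1/M$.

**(A2)** On $[0,\tau_G]$, $f$ is twice continuously differentiable, $f$ and $-f'$ take values in $[1/M,M]$, and $|f''|\le M$.

The design and bandwidths satisfy the following conditions.

**(A3)** $b=m^{-\kappa}$ with $1/5<\kappa<1/3$. For a sequence $h$ and a fixed $c\ge1$, the ratios $n_x/m$, $b_x/b$ and $h_x/h$ are non-random and lie in $[1/c,c]$. Both bandwidths may additionally be multiplied by $Y_x$.

**(A4)** $h\to0$ and $L=o\big(\min\{(h/b)^2,\ (mb^3)^{1/4},\ (mh^3)^{1/7}\}\big)$.

Conditions (A1) and (A2) are uniform versions of the assumptions of YMV on the observable time range, with monotonicity from time zero. Condition (A4) holds if $h=m^{-\kappa_0}$ with $0<\kappa_0<\kappa$ and $d$ grows at most polynomially. Bootstrap consistency is not assumed.

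Write $z_p=\Phi^{-1}(p)$ and
$$s_x^2=\frac{f(\tau_G(x)|x)\int_0^1k_B^2}{n_xb_x\{1-G(\tau_G(x)-|x)\}},\qquad \pi_x=\Phi\Big(z_\alpha-\frac{T(x)}{s_x}\Big).$$
A factor $Y_x$ in a bandwidth is read as $\tau_G(x)$ in such formulas. By Lemma 4 below, the individual test rejects with probability $\pi_x+o(1)$.

The *asymptotic size* of a sequence of tests $\varphi_m$ is
$$\sup_M\ \limsup_{m\to\infty}\ \sup_{P\in\mathcal P(M)\cap H_0}E_P\varphi_m .$$
We say that the sequence has *oracle power* if, for every $M$,
$$\liminf_{m\to\infty}\ \inf_{P\in\mathcal P(M)}\big\{E_P\varphi_m-\min_x\pi_x\big\}\ge0 .$$
The first method has asymptotic size at most $\alpha$. For fixed $d$ its power is $\prod_x\pi_x+o(1)$, so it does not have oracle power.

**Theorem 1.** *Under (A1)–(A4), the asymptotic size of the second method equals*

*(i) $1$, if $\limsup mbh^4>0$ or $\gamma>1/2$;*

*(ii) $\Phi(z_\alpha+z_{1-\gamma})$, if $mbh^4\to0$ and $\gamma\le1/2$.*

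*In particular, it equals $\alpha$ if and only if $mbh^4\to0$ and $\gamma=1/2$.*

There are two separate causes of failure. The pilot has bias of order $h^2$, which cancels in the critical value but remains in $Q_x$. Unless this bias is smaller than the standard error $(mb)^{-1/2}$, a null category with a convex density can be overlooked. An upper quantile also favours noisy categories, which can be selected while lying almost $z_{1-\gamma}$ standard errors inside the alternative.

**Theorem 2.** *Suppose that (A1)–(A4) hold and $mbh^4\to0$.*

*(i) If $(b/h)\log d\to0$, the second method has oracle power.*

*(ii) If all categories have the same distribution, sample size and bandwidths, its rejection probability is, uniformly over such distributions in $\mathcal P(M)$,*
$$\Phi\Big(z_\alpha-\frac{T(1)}{s_1}-\theta\sqrt{\frac{2b_1\log d}{h_1}}\Big)+o(1).$$

**Remark 2.** Theorem 1(ii) does not require $(b/h)\log d\to0$. It therefore covers cases where selection is driven by noise. Reusing the data protects the test: if a category wins because its pilot error is $\nu>0$, its test statistic is shifted upwards by about $\theta\nu>\nu$. If the $Q_x$ were computed from an independent copy of the data, this shift would disappear. Under the assumptions of Theorem 2, the asymptotic size would then be one whenever $(b/h)\log d\to\infty$, even for $\gamma=1/2$.

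The last theorem gives the limit for arbitrary procedures.

**Theorem 3.** *Suppose that (A1)–(A3) hold.*

*(i) If $mb^5(\log d)^4\to0$, some sequence of tests has asymptotic size at most $\alpha$ and oracle power. For $\kappa\le1/4$, the second method with $\gamma=1/2$ and $h=(L/m)^{1/5}$ is such a sequence. For $\kappa>1/4$, selection on a vanishing fraction of each subsample gives one.*

*(ii) Suppose that $mb^5(\log d)^4$ is bounded away from zero along a subsequence. For every $A>0$ there are $M$ and alternatives $P_m\in\mathcal P(M)$ with $\min_x\pi_x\ge\Phi(z_\alpha+A)$ such that, along this subsequence, every sequence of tests satisfies*
$$E_{P_m}\varphi_m\le\sup_{P\in\mathcal P(M)\cap H_0}E_P\varphi_m+o(1).$$

Beyond the threshold, every individual test can thus have power close to one at alternatives where no valid test of $H_0$ has asymptotic power above $\alpha$.

## 5 Illustration

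Take $\kappa=7/30$ and $\alpha=0.05$, as in YMV, and let $h=m^{-\kappa_0}$. The condition $mbh^4\to0$ becomes $\kappa_0>23/120$. For fixed or polynomially growing $d$, Theorem 1 gives the following values.

| Pilot bandwidth | $\gamma=0.025$ | $\gamma=0.05$ | $\gamma=0.5$ |
|---|---|---|---|
| $m^{-1/9}$ | 1 | 1 | 1 |
| $m^{-1/5}$ | 0.624 | 0.500 | 0.050 |

No admissible test bandwidth rescues the pilot exponent $1/9$, because the critical exponent $(1-\kappa)/4$ always exceeds $1/6$.

With $h=m^{-1/5}$ and $\gamma=1/2$, the size is nominal for $\log d=o(m^{2/35})$, and oracle power holds for $\log d=o(m^{1/30})$. The pilot in Theorem 3 extends the latter range to $\log d=o(m^{1/24})$. No valid test extends it further.

## 6 Discussion

Testing one selected category can replace the product of the individual powers by their minimum, with uniform control of the level. To do so, the bootstrap must be tuned for selection. An oversmoothed pilot is harmless for calibrating one test, but its bias prevents an accurate comparison between categories.

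The gain is made possible by undersmoothing. Below the threshold of Theorem 3, statistic (2) with bandwidth $(L/m)^{1/5}$ estimates every $T(x)$ with error $o((mb)^{-1/2})$, by Lemmas 1 and 3. A conservative intersection–union test based on those statistics therefore detects smaller departures still. Oracle power is a comparison at a given test bandwidth and does not mean optimality among all tests.

Our results are asymptotic. The ratio $b/h$ decreases slowly, and we make no claim that the retuned method is accurate in moderate samples. We have also not shown that the growth condition in (A4) is necessary for its validity.

## Appendix A. Technical lemmas and proofs

Fix $M$. Constants $C$ and the deterministic bounds $O(\cdot)$ and $o(\cdot)$ are uniform over categories and over $\mathcal P(M)$. Put
$$\delta=(L/m)^{1/2},\qquad s=(mb)^{-1/2}.$$
An event is *typical* if its probability is at least $1-Ce^{-L}$. Since $de^{-L}=1/m$, typical events hold in all categories simultaneously with probability tending to one. Conditions (A3) and (A4) imply
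$$\delta^{2/3}=o(b),\qquad b=o(h),\qquad b^2+\delta+\delta^{4/3}/b=o(s).\tag{3}$$

We use two published results.

* Komlós, Major and Tusnády (1975): the uniform empirical distribution function $E_n$ can be coupled with a Brownian bridge $B$ so that, for universal positive constants and all $y>0$,
$$P\Big(\sup_u|E_n(u)-u-n^{-1/2}B(u)|>\frac{C_1\log n+y}{n}\Big)\le C_2e^{-C_3y}.$$
* Gaussian isoperimetry (Borell, 1975): suppose that a functional $\Xi$ of Brownian motion changes by at most $K\|g'\|_2$ when an absolutely continuous $g$ with $g(0)=0$ is added to the path. Then its $p$- and $p'$-quantiles differ by at most $K|z_p-z_{p'}|$.

**Proof of Proposition 1.** Drop $x$ and write $t_0=\tau_G$. Under $H_{0x}$ we have $p\ge F(t_0)/(1-\epsilon)$, so
$$f(t_0)(\tau-t_0)\ge F(\tau)-F(t_0)\ge(1-\epsilon^2)p-F(t_0)\ge\epsilon F(t_0).$$
Conversely, put $p=F(t_0)/(1-\epsilon)$ and keep the density constant after $t_0$ until its total mass is $p$. Then $q_{1-\epsilon}=t_0$. Either $F(\tau)=p$, or $F(\tau)\ge(1+\epsilon)F(t_0)=(1-\epsilon^2)p$. ∎

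### A.1 One category

In Lemmas 1–4 we drop $x$ and write $n,b,h,t_0$ for $n_x,b_x,h_x,\tau_G(x)$. Lemmas 1–3 need only $h\to0$ and $\log m\le L=o(mh^3)$. Reverse time by setting
$$U(u)=F(t_0)-F(t_0-u),\qquad 0\le u\le t_0.$$
Define $\hat U$ likewise from $\hat F$, and put $\sigma^2=f(t_0)/\{1-G(t_0-)\}$.

To cover the bootstrap, let $\mathcal Q(M)$ be the class of laws on $[0,t_0]$ obtained from (A1) and (A2) by two changes. We drop the bound on $f''$, and we replace the Lipschitz condition on $G$ by
$$G(t_0-)-G((t_0-u)-)\le M(u+\delta).$$

**Lemma 1.** *For a law in $\mathcal Q(M)$, the sample can be coupled with a Brownian motion $W$ so that the following holds typically. The largest observation is $t_0$, and $\sup_{t<t_0}|\hat G-G|\le C\delta$. Both $e=\hat U-U$ and $e=\sigma n^{-1/2}W$ satisfy*
$$|e(u)-e(v)|\le C\delta\big(|u-v|^{1/2}+\delta\big)\tag{4}$$
*on $[0,t_0]$, and*
$$|\hat U(u)-U(u)-\sigma n^{-1/2}W(u)|\le C\delta(u+\delta).\tag{5}$$
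*In particular, $\sup_{t\le t_0}|\hat F-F|\le C\delta$.*

*Proof.* Each observation equals $t_0$ with probability at least $M^{-2}$, which gives the first claim.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical sub-distribution functions of the events and censorings typically have error $O(\delta)$. The at-risk probability is at least $M^{-2}$. Integration by parts therefore gives the same error for the cumulative censoring hazard. Duhamel's equation (Gill and Johansen, 1990) and a second integration by parts give it for $\hat G$.

Let $J(u)$ be the probability of an observed event in $(t_0-u,t_0]$, with empirical version $\hat J$. Put $w(u)=1/\{1-G((t_0-u)-)\}$, and define $\hat w$ from $\hat G$. Events and censorings are almost surely not tied, so $d\hat U=\hat w\,d\hat J$. Hence
$$\hat U(u)-U(u)=\int_0^u\hat w\,d(\hat J-J)+\int_0^u(\hat w-w)\,dJ.\tag{6}$$

The coupling quoted above provides a Brownian motion $W_0$ such that, typically,
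$$\hat J-J=n^{-1/2}\{W_0(J)-J\,W_0(1)\}+O(\delta^2).$$
A union bound over a grid of mesh $1/m$ shows that, on any fixed bounded interval, typically
$$|W_0(y)-W_0(y')|\le C\{L(|y-y'|+1/m)\}^{1/2}.$$
As $J$ is Lipschitz, $\hat J-J$ satisfies (4). The function $\hat w$ is bounded and monotone, and $\hat w-w=O(\delta)$. Integrating by parts in (6) proves (4) for $\hat U-U$.

On $[0,u]$ we have $\hat w=w(0)+O(u+\delta)$. Thus (6) equals $w(0)(\hat J-J)(u)+O(\delta(u+\delta))$. Moreover, $J(u)=j_0u+O((u+\delta)^2)$, where $j_0=f(t_0)/w(0)$. Take $W(u)=j_0^{-1/2}W_0(j_0u)$. Since $w(0)^2j_0=\sigma^2$, the bound on the increments of $W_0$ gives (5), and also (4) for $\sigma n^{-1/2}W$. ∎

Let $Dg$ be the difference between $g$ and its greatest convex minorant on $[0,t_0]$. The next lemma is a deterministic form of the bound of Kiefer and Wolfowitz (1976), using localization as in Durot and Lopuhaä (2014).

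**Lemma 2.** *Let $g=V+e$ be lower semicontinuous, where $V''\ge1/C$ and $e$ satisfies (4). Then $0\le Dg\le C\delta^{4/3}$. There is $\ell=O(\delta^{2/3})$ such that, for two such functions with $g_1-g_2=\rho+R$ and $\rho$ twice continuously differentiable,*
$$|Dg_1(u)-Dg_2(u)|\le\ell^2\sup|\rho''|+2\sup_{|v-u|\le\ell}|R(v)|.$$

*Proof.* Each $u$ lies in a possibly degenerate interval on which the minorant is affine and at whose endpoints it equals $g$. Let $\lambda$ be the length of this interval. At its midpoint $g$ lies above the chord, so
$$0\le-\lambda^2/(8C)+C\delta(\lambda^{1/2}+\delta).$$
Thus $\lambda\le\ell=O(\delta^{2/3})$. Since $V$ lies below its chord, $Dg(u)\le C\delta(\ell^{1/2}+\delta)=O(\delta^{4/3})$.

It also follows that $Dg(u)$ is unchanged if the minorant is computed on $[u-\ell,u+\ell]\cap[0,t_0]$. On that interval, $\rho$ is within $\ell^2\sup|\rho''|/2$ of an affine function. The operator $D$ ignores affine functions and is 2-Lipschitz in supremum norm, which proves the second claim. ∎

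Define $\Lambda_\beta g=-\beta^{-1}\int_0^1k_B'(v)g(\beta v)\,dv$. When the largest observation is $t_0$, integration by parts gives
$$\hat f_\beta(t_0)=\Lambda_\beta(\hat U-D\hat U),\qquad \Lambda_\beta U=\int_0^1k_B(v)f(t_0-\beta v)\,dv.\tag{7}$$
Let $\bar f(t)=\int_0^{t_0}\mathcal K_h(t,y)f(y)\,dy$ be the non-random counterpart of the pilot. Define $\bar F,\bar U$ from $\bar f$, and $\tilde F,\tilde U$ from $\tilde f$.

**Lemma 3.** *Under (A1) and (A2), typically, for $j=0,1,2$ and uniformly on $[0,t_0]$,*
$$|\bar f^{(j)}-f^{(j)}|\le Ch^{2-j},\qquad|\tilde f^{(j)}-\bar f^{(j)}|\le C\delta h^{-j-1/2},\qquad|\tilde F(t_0)-\bar F(t_0)|\le C\delta.$$

*Proof.* The coefficients of $\mathcal K_h$ are twice continuously differentiable functions of the distance from $t$ to the nearest endpoint, divided by $h$. They are constant once this ratio exceeds one. Hence $\partial_t^j\mathcal K_h(t,\cdot)$ is supported on $[t-h,t+h]$, with supremum and total variation $O(h^{-j-1})$.

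Since the kernel reproduces affine functions, subtracting the tangent to $f$ at $t$ gives the first bound. By Lemmas 1 and 2, $\hat F^{\,c}-F$ oscillates by at most $C\delta h^{1/2}$ on intervals of length $2h$. Integration by parts gives the second bound.

The function $y\mapsto\int_0^{t_0}\mathcal K_h(t,y)\,dt$ equals one at distance more than $2h$ from the endpoints. Its derivative is $O(1/h)$, so its supremum and variation are bounded. The last bound follows from $\sup|\hat F^{\,c}-F|\le C\delta$. ∎

Define jointly Gaussian variables $N$ and $\nu$ by
$$s_xN=\Lambda_b(\sigma n^{-1/2}W),\qquad\nu=\Lambda_h(\sigma n^{-1/2}W).$$
Since $\Lambda_\beta W=\beta^{-1}\int_0^\beta k_B(u/\beta)\,dW(u)$, the variable $N$ is standard normal and $\operatorname{Var}\nu=s_x^2b/h$. Also put
$$\bar T=\bar f(t_0)-\frac{\epsilon\bar F(t_0)}{\tau-t_0}=T+O(h^2),\qquad r=\delta+\frac{\delta^{4/3}}h+\frac{\delta b^2}{h^{5/2}}.$$

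**Lemma 4.** *Under (A1)–(A4), $r=o(s)$. There is a non-random $q=\bar T+z_{1-\gamma}s_x+o(s)$ such that, typically,*
$$\hat T=T+s_xN+o(s),\qquad\xi^*=z_\alpha s_x+o(s),\qquad Q=q+\nu+O(r).$$

*Proof.* The last term of $r/s$ is of order $L^{1/2}(b/h)^{5/2}$, so $r=o(s)$ by (3) and (A4). Equations (3), (5), (7) and Lemma 2 give the expansion of $\hat T$. They also give
$$\tilde f(t_0)-\bar f(t_0)=\nu+O(r).\tag{8}$$

Condition on a typical sample. By Lemmas 1 and 3, the bootstrap law $(\tilde F,\hat G)$ belongs to $\mathcal Q(M')$ for a fixed $M'$. Apply Lemma 1 to this law, obtaining a Brownian motion $W^*$ and a scale $\tilde\sigma$. Set
$$\bar\sigma^2=\frac{\bar f(t_0)}{1-G(t_0-)},\qquad\bar g=\bar U+\bar\sigma n^{-1/2}W^*,\qquad\Xi=\Lambda_b(\bar g-D\bar g).$$
The law of $\Xi$ does not depend on the data.

Let $\rho=\tilde U-\bar U$. We have $\tilde\sigma-\bar\sigma=O(\delta h^{-1/2})$. Thus (4) and (5) give, on a conditionally typical event,
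$$\hat U^*-\bar g=\rho+O(\delta b)\quad\text{on }[0,2b].$$
Taylor's formula and Lemma 3 yield
$$\Lambda_b\rho=\tilde f(t_0)-\bar f(t_0)+O(\delta b^2h^{-5/2}).$$
Lemmas 2 and 3 yield
$$\Lambda_b(D\hat U^*-D\bar g)=O\big(\delta^{7/3}h^{-3/2}b^{-1}+\delta\big)=O(r),$$
because $\delta h^{-1/2}=o(b)$. Consequently,
$$\hat f_b^*(t_0)-\tilde f(t_0)=\Xi-\bar f(t_0)+O(r).\tag{9}$$
Using (8) and $\hat F^*(t_0)=\bar F(t_0)+O(\delta)$, we also obtain
$$\hat T^*=\Xi-\bar f(t_0)+\bar T+\nu+O(r).\tag{10}$$

These equations fail with conditional probability $O(1/m)$. The convex minorant is 1-Lipschitz in supremum norm, so Gaussian isoperimetry applies to $\Xi$ with $K=O(m^{-1/2}/b)=O(1)$. Changing a fixed quantile level by $O(1/m)$ therefore changes the quantile of $\Xi$ by $O(1/m)$. Hence (9) and (10) hold for quantiles as well.

Finally, Lemmas 2 and 3 show that, typically,
$$\Xi=\bar f(t_0)+\bar\sigma n^{-1/2}\Lambda_bW^*+O(b^2+\delta^{4/3}/b).$$
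Its $p$-quantile $\Xi_p$ is thus $\bar f(t_0)+z_ps_x+o(s)$. Take $q=\Xi_{1-\gamma}-\bar f(t_0)+\bar T$. ∎

### A.2 The selected category

Restore the index $x$ and construct the couplings independently across categories. Define
$$x^\circ=\arg\max_x(q_x+\nu_x),\qquad\theta_x=\frac{\operatorname{Cov}(s_xN_x,\nu_x)}{\operatorname{Var}\nu_x}=\frac{\int_0^1k_B(v)k_B(vb_x/h_x)\,dv}{\int_0^1k_B^2}.$$
Then $\theta_x=\theta+O(b/h)$.

The next proof uses anti-concentration of Gaussian maxima, in the spirit of Chernozhukov, Chetverikov and Kato (2015). It also uses the orthogonal decomposition familiar from inference on winners (Andrews, Kitagawa and McCloskey, 2024). Ties among the $T(x)$ are allowed.

**Lemma 5.** *Under (A1)–(A4) and $mbh^4\to0$, the second method rejects with probability*
$$E\,\Phi\Big(z_\alpha-\frac{T(x^\circ)+\theta_{x^\circ}\nu_{x^\circ}}{s_{x^\circ}}\Big)+o(1),\tag{11}$$
*uniformly over $\mathcal P(M)$. The negative part of $\nu_{x^\circ}$ is uniformly $o_P(s)$.*

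*Proof.* First observe that
$$r(mhL)^{1/2}=Lh^{1/2}+\Big(\frac{L^7}{mh^3}\Big)^{1/6}+L\Big(\frac bh\Big)^2\to0.\tag{12}$$
The last two terms vanish by (A4). For the first, use
$$L^2h=o\big((mb^3)^{1/2}(mb)^{-1/4}\big)=o\big((mb^5)^{1/4}\big).$$

The standard normal hazard rate at $z$ is at most $1+z_+$. Considering $z\le\sqrt{2L}$ and $z>\sqrt{2L}$ separately, we get, for all real $z$ and $\omega>0$,
$$P(z<N\le z+\omega)\le\omega(1+\omega+\sqrt{2L})\,P(N>z)+e^{-L}.$$

Let $R_x=\max_{y\ne x}(q_y+\nu_y)$, which is independent of $\nu_x$. Apply the inequality conditionally on $R_x$ and sum over $x$. Since $\nu_x$ has standard deviation of order $(mh)^{-1/2}$,
$$\sum_xP(R_x<q_x+\nu_x\le R_x+Cr)\le O\big(r(mhL)^{1/2}\big)\sum_xP(x^\circ=x)+de^{-L}.$$
This tends to zero by (12). Lemma 4 now gives $P(\hat x=x^\circ)\to1$.

Write $s_xN_x=\theta_x\nu_x+s_x'Z_x$, where $Z_x$ is standard normal and independent of $(\nu_y)_y$. Here $s_x'/s_x\to1$ uniformly. Outside an event of vanishing probability,
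$$\hat T(\hat x)-\xi^*_{\hat x}=T(x^\circ)+\theta_{x^\circ}\nu_{x^\circ}+s'_{x^\circ}Z_{x^\circ}-z_\alpha s_{x^\circ}+o(s).$$
Conditioning on $(\nu_y)_y$ proves (11).

Given $R_x$, the event $x^\circ=x$ truncates $\nu_x$ from below. Therefore
$$P\{\nu_x<-t(\operatorname{Var}\nu_x)^{1/2},\ x^\circ=x\}\le\Phi(-t)P(x^\circ=x).$$
Sum over $x$ and use $(mh)^{-1/2}=o(s)$ to obtain the last claim. ∎

### A.3 Proofs of the theorems

All our examples come from one family. Put $t_0=\tau/2$ and $F_0=(1-\epsilon)/2$. For a prescribed value $T$ with $|T|\le T_0:=\min(\epsilon,1-\epsilon)F_0/(2t_0)$, let
$$f(t)=\frac{\epsilon F_0}{t_0}+T+a\,g(t_0-t),\qquad0\le t\le t_0,\tag{13}$$
where $a>0$ is determined by $F(t_0)=F_0$. Then $T(x)=T$. The shape $g$ is either linear, $g(u)=u$, or the convex function
$$g_K(u)=u-\frac{1-e^{-Ku}}{2K}.$$
Since $1/2\le g_K'\le1$, the coefficient $a$ is bounded away from zero and infinity uniformly in $K$.

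For $T\ge0$, continue $f$ as in Proposition 1, so that the category is null. For $T<0$, set $f=0$ after $t_0$. Censoring has mass $\omega$ at $t_0$ and is otherwise uniform on $[0,t_0)$. For fixed $K$ and $\omega$, these laws satisfy (A1) and (A2) with a common $M$. For the linear shape, $\bar T=T$.

**Proof of Theorem 1.** *Upper bound in (ii).* Under $H_0$, some category $y$ has $T(y)\ge0$. Since $h^2=o(s)$, we have $q_x=T(x)+z_{1-\gamma}s_x+o(s)$ for all $x$. Also $\nu_y=o_P(s)$ and $z_{1-\gamma}\ge0$. Comparing $x^\circ$ with $y$ gives
$$T(x^\circ)+\nu_{x^\circ}\ge-z_{1-\gamma}s_{x^\circ}-o_P(s).$$
By (1) and Lemma 5, $(\theta_{x^\circ}-1)\nu_{x^\circ}\ge-o_P(s)$. Adding the two inequalities shows that (11) is at most $\Phi(z_\alpha+z_{1-\gamma})+o(1)$.

*Lower bounds.* Use (13) with $T(1)=0$ and $T(2)=-(A+o(1))s_2$, for a fixed $A\ge0$. Give every other category the value $-T_0$. Unless stated otherwise, use the linear shape and $\omega=1$.

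The null hypothesis holds because of category 1. By Lemma 4, $\hat x\in\{1,2\}$ with probability tending to one, and
$$Q_2-Q_1=(z_{1-\gamma}-A)s_2-z_{1-\gamma}s_1-\bar T(1)+o_P(s).\tag{14}$$
Whenever $P(Q_2>Q_1)\to1$, the rejection probability tends to $\Phi(z_\alpha+A)$. We consider four cases.

* Suppose that $\limsup mbh^4>0$, and pass to a subsequence on which $h^2/s$ is bounded below. Give category 1 the shape $g_K$, so that $f''(t_0)=aK/2$. Jensen's inequality gives $\bar f\ge f$ outside the two boundary intervals, whence $\bar F(t_0)\ge F(t_0)-O(h^3)$. Therefore
$$\bar T(1)\le\frac{aK}{4}h_1^2\int_0^1v^2k_B(v)\,dv+o(h^2)\le-c'Ks$$
for large $m$, where $c'>0$ does not depend on $K$. For any $A$, a large $K$ makes (14) positive with probability tending to one. Let $A\to\infty$.

* Suppose that $\gamma>1/2$, so that $z_{1-\gamma}<0$. A small censoring atom in category 1 makes $s_1/s_2$ as large as desired. Again, any $A$ is possible.

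* Suppose that $\gamma<1/2$. A small censoring atom in category 2 makes $s_1/s_2$ as small as desired. Then any $A<z_{1-\gamma}$ is possible. Let $A\uparrow z_{1-\gamma}$.

* Suppose that $\gamma=1/2$. Take $T(2)=-T_0$ instead. Category 1 is then selected with probability tending to one, and the rejection probability tends to $\alpha$. ∎

**Proof of Theorem 2 and Remark 2.** In (i),
$$\max_x|\nu_x|=O_P\big(\{\log d/(mh)\}^{1/2}\big)=o_P(s).$$
Thus (11) equals $E\pi_{x^\circ}+o(1)$, which is at least $\min_x\pi_x-o(1)$.

In (ii), all $q_x$ are equal, so
$$\nu_{x^\circ}=\max_x\nu_x=s_1(b_1/h_1)^{1/2}\{\sqrt{2\log d}+O_P(1)\}.$$
Insert this in (11). Replacing $\theta_1$ by $\theta$ costs $O(L^{1/2}(b/h)^{3/2})=o(1)$.

For Remark 2, use linear densities with $T(1)=0$ and $T(x)=-(A+o(1))s_x$ for all $x>1$. All $q_x$ are $O(s)$ and $\nu_1=o_P(s)$, whereas $\max_{x>1}\nu_x/s\to\infty$ in probability. Hence $P(\hat x>1)\to1$. With independent selection, the rejection probability tends to $\Phi(z_\alpha+A)$, and $A$ is arbitrary. ∎

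**Proof of Theorem 3.** *(i)* Put $\lambda_m=mb^5L^4$. This tends to zero by the hypothesis and $\kappa>1/5$. With $h=(L/m)^{1/5}$,
$$mbh^4=\frac{Lb}{h}=\lambda_m^{1/5},\qquad\frac{L^4}{mb^3}=\frac{\lambda_m}{m^2b^8},\qquad\frac{L^7}{mh^3}=\frac{L^4}{mb^3}\Big(\frac{Lb}h\Big)^3.$$
For $\kappa\le1/4$ all these quantities tend to zero. Thus (A4) holds, and Theorems 1(ii) and 2(i) apply.

For $\kappa>1/4$, reserve $m_1=\lceil\lambda_m^{1/8}m\rceil$ observations in each category. Select the category maximizing (2), computed from these observations with bandwidth $(L/m_1)^{1/5}$. Apply Lemmas 1 and 3 with $m_1$ in place of $m$. With probability tending to one, all these statistics have error
$$O\big((L/m_1)^{2/5}\big)=O(\lambda_m^{1/20}s)=o(s).$$
Under $H_0$, it follows that $T(\hat x)\ge-o(s)$ with probability tending to one.

Apply the individual test, with pilot bandwidth $m^{-1/9}$, to the remaining observations of the selected category. These are independent of the selection and number $n_{\hat x}(1-o(1))$. Lemma 4, for this one category and with $L=\log m$, gives rejection probability $E\pi_{\hat x}+o(1)$. This is at least $\min_x\pi_x-o(1)$, and under $H_0$ it is at most $\alpha+o(1)$.

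*(ii)* We use the classical chi-squared bound for a mixture (Tsybakov, 2009, Chapter 2). Under $P_m$, give every category the linear density $f$ in (13), with $\omega=1$ and $T=-\zeta$. Here $\zeta=A's$, where the constant $A'$ is large enough that $\zeta\ge As_x$ for all $x$. Then $P_m$ is an alternative and $\min_x\pi_x\ge\Phi(z_\alpha+A)$.

For a constant $K$, put $\beta=(\zeta/K)^{1/2}$ and
$$f_0(t)=f(t)+2\zeta\Big(1-\frac{t_0-t}{\beta}\Big)_+^3,\qquad0\le t\le t_0.$$
The added term has first derivative $O((K\zeta)^{1/2})=o(1)$, second derivative at most $12K$, and integral $\zeta\beta/2$. For large $m$, the value of $T$ becomes
$$\zeta-\frac{\epsilon\zeta\beta}{2t_0}>0.$$
By Proposition 1, $f_0$ has a null continuation. It satisfies (A1) and (A2) for an $M$ depending on $K$.

Let $P_m^{(x)}$ be the null distribution obtained by using $f_0$ in category $x$ alone. One observation has density $f$ or $f_0$ on $[0,t_0)$, with the remaining mass censored at $t_0$. The chi-squared divergence for one observation is therefore
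$$\int_0^{t_0}\frac{(f_0-f)^2}{f}+\frac{(\zeta\beta/2)^2}{1-F_0}\le C\zeta^2\beta$$
for large $m$, where $C$ does not depend on $K$.

Under $P_m$, the likelihood ratios $dP_m^{(x)}/dP_m$ are independent with mean one. The mixture $\bar P_m=d^{-1}\sum_xP_m^{(x)}$ consequently satisfies
$$\chi^2(\bar P_m,P_m)\le\frac1d\exp(Cm\zeta^2\beta)=\frac1d\exp\Big\{\frac{C(A')^{5/2}}{K^{1/2}(mb^5)^{1/4}}\Big\}.$$
Along the subsequence, $(mb^5)^{-1/4}=O(\log d)$, and so $d\to\infty$. For large fixed $K$, the bound is at most $d^{-1/2}$. Every test then satisfies
$$E_{P_m}\varphi_m\le E_{\bar P_m}\varphi_m+d^{-1/4}\le\max_xE_{P_m^{(x)}}\varphi_m+d^{-1/4}.\qquad∎$$

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139, 305–358.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.

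Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electronic Journal of Statistics* 8, 2479–2513.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics* 18, 1501–1555.

Groeneboom, P. and Jongbloed, G. (2024). Confidence intervals in monotone regression. *Scandinavian Journal of Statistics* 51. arXiv:2303.17988.

Härdle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Annals of Statistics* 19, 778–796.

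Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 73–85.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32, 111–131.

Laska, E. M. and Meisner, M. J. (1989). Testing whether an identified treatment is best. *Biometrics* 45, 1139–1151.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Liu, H. and Berger, R. L. (1995). Uniformly more powerful, one-sided tests for hypotheses about linear inequalities. *Annals of Statistics* 23, 55–72.

Loader, C. (1999). *Local Regression and Likelihood*. Springer.

Lopuhaä, H. P. and Musta, E. (2017). Smooth estimation of a monotone hazard and a monotone density under random censoring. *Statistica Neerlandica* 71, 58–82.

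Maller, R. A. and Zhou, S. (1994). Testing for sufficient follow-up and outliers in survival data. *Journal of the American Statistical Association* 89, 1499–1506.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, J. and Owen, A. B. (2019). Admissibility in partial conjunction testing. *Journal of the American Statistical Association* 114, 158–168.

Yuen, T. P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.

Yuen, T. P., Musta, E. and Van Keilegom, I. (2025). Testing for sufficient follow-up in cure models with categorical covariates. arXiv:2505.13128.
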